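# Is the critical random matrix ensemble renormalizable? Chalker's scaling to all orders of the virial expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gaussian complex Hermitian matrices on $\mathbb Z^d$ whose variances decay as $|x|^{-2d}$. For $d=1$ this is the critical random matrix ensemble. We prove that the virial expansion, the expansion in the number of interacting sites used at strong multifractality, is renormalizable. To every order and for every integer $q\ge2$, the logarithms in the $q$-th eigenfunction moment at fixed energy sum to a pure power of the volume. Those in the corresponding time-averaged dynamical moment sum to the same power of time. For $q=2$ this is Chalker's relation $\mu=1-d_2/d$. The exponent depends on the short-distance variances only through the density of states. We also construct the scaling function of distance and time and find its short-distance asymptotics. All statements concern the coefficients of the expansion; its convergence is not proved.

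---

Eigenfunctions at an Anderson transition are multifractal [1,2]. In a $d$-dimensional box of side $L$ their moments scale as

$$\sum_x\langle|\psi(x)|^{2q}\rangle\propto L^{-(q-1)d_q}.\tag{1}$$

Chalker and Daniell [3] proposed that $d_2$ also governs the dynamics. The overlap of two states at energy distance $\omega$ should behave as $\omega^{-\mu}$, and the return probability as $t^{\mu-1}$, with

$$\mu=1-d_2/d.\tag{2}$$

Behind this is the hypothesis that a time $t$ corresponds to a volume $L^d\sim t$. Its consequences are most surprising at strong multifractality, where very sparse states are required to overlap strongly [4].

That regime is realized by random matrices with weak hopping that decays as $|x|^{-d}$ [5,6]. The leading order of $d_q$ follows from Levitov's picture of isolated resonant pairs [6,7]. Corrections are organized by the virial expansion of Yevtushenko, Kravtsov and Ossipov [8]. Kravtsov, Ossipov, Yevtushenko and Cuevas [9] computed the three-site term for $d=1$, $q=2$. They found that squared logarithms cancel in the logarithm of the return probability, and that Eq. (2) holds to second order.

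Their calculation replaces lattice sums by analytically regularized integrals. The detailed account [10] stresses that this presupposes renormalizability, which had not been proved. It leaves open whether the exponents are independent of the short-distance variances beyond first order. Recent rigorous work on power-law band matrices [11] concerns localization lengths at large bandwidth and does not address this question.

Here we prove renormalizability to all orders, directly on the lattice and in every dimension. We also settle the universality question at the level of the expansion: the exponents are universal series once the density of states is taken as the expansion parameter.

Let $H$ be a complex Hermitian matrix on $\{1,\dots,L\}^d$, $N=L^d$, with independent centred Gaussian entries, circularly symmetric off the diagonal, and

$$\langle|H_{xy}|^2\rangle=v(x-y),\qquad v(x)=v_\infty(x)\,[1+O(|x|^{-1})].\tag{3}$$

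We assume that $v$ is even and strictly positive. The function $v_\infty$ is even, positive, smooth away from $0$ and homogeneous of degree $-2d$. The ensemble of Ref. [9] is the case $d=1$, $v(x)=\tfrac12b^2/(b^2+x^2)$.

To count sites, keep each one independently with probability $p$. The coefficient of $p^n$ in an average is then the $n$-site term of the virial expansion, and the original model is $p=1$. Fix an energy $E$. Let $\rho=\rho(E)$ be the density of states per lattice site, with $N\to\infty$ taken in each coefficient. It is a formal series in $p$ whose first coefficient is positive.

Put $G=(H-E-i\eta)^{-1}$ and $\mathcal A=(G-G^*)/2i$. For an integer $q\ge2$ define

$$F=\sum_{x_1,\dots,x_q}\varphi(x_1,\dots,x_q)\prod_{j=1}^q\eta\,\mathcal A_{x_jx_{j+1}},\qquad P_q=\frac{\langle F\rangle}{c_q\eta N}.\tag{4}$$

Here $x_{q+1}=x_1$ and $c_q=\int(1+s^2)^{-q}ds$. The weight is $\varphi=\varphi_0((x_2-x_1)/R,\dots,(x_q-x_1)/R)$, where $\varphi_0$ is Lipschitz, compactly supported and $\varphi_0(0)=1$. For $R=0$ we take $\varphi$ to be the indicator of $x_1=\dots=x_q$.

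This observable contains both sides of Eq. (2). As $\eta\to0$,

$$P_q\to\frac1N\Big\langle\sum_n\delta(E-E_n)\,w(\psi_n)\Big\rangle,\qquad w(\psi)=\sum_{x_1,\dots,x_q}\varphi\prod_j|\psi(x_j)|^2,$$

which for $R=0$ is the moment in Eq. (1). On the other hand,

$$\int P_2\,dE=\frac{2\eta}N\int_0^\infty dt'\,e^{-2\eta t'}\sum_{x,y}\varphi(x,y)\,\langle|(e^{-it'H})_{xy}|^2\rangle .$$

So $P_2$ is the energy-resolved, time-averaged probability of being within distance $R$ of the starting point.

Fix $\theta=\eta N\in[0,\infty]$. The value $\theta=0$ means that $\eta\to0$ first, and $\theta=\infty$ that $N\to\infty$ first. Set $t=\min(N,1/\eta)$. For formal series in $p$ we write $X\simeq Y$ if each coefficient of $X-Y$ is $O(t^{-c})$, with $c>0$ depending on the order.

**Theorem 1.** *Let $R=0$. There are formal series $\gamma=\sum_{m\ge1}\gamma_m\rho^m$, $Z$ and $\Phi_\theta=1+O(\rho)$ such that, for every fixed $\theta\in[0,\infty]$, as $t\to\infty$,*

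$$P_q\simeq Z\,\Phi_\theta\;t^{-\gamma}.\tag{5}$$

*Neither $\gamma$ nor $Z$ depends on $\theta$. The number $\gamma_m$ depends only on $q$ and $v_\infty$, and is homogeneous of degree $m/2$ in $v_\infty$. The coefficients of $\Phi_\theta$, as a series in $\rho$, depend only on $q$, $v_\infty$ and $\theta$.*

**Theorem 2.** *Let $R^d=st$ with $s>0$ fixed. Then $P_q\simeq\Psi_\theta(s)$ as $t\to\infty$. Here $\Psi_\theta(s)$ is a formal series in $\rho$ whose coefficients depend only on $q,v_\infty,\varphi_0,\theta,s$. As $s\to0$, coefficient by coefficient,*

$$\Psi_\theta(s)=Z_*\,\Phi_\theta\,s^{\gamma}+O(s^c),\tag{6}$$

*where $Z_*$ does not depend on $\theta$.*

Theorem 1 says that every coefficient of $\ln(P_q/p)$ is asymptotically linear in $\ln t$, with the same slope in the static and dynamic limits. For $\theta=0$ it identifies $\gamma=(q-1)d_q/d$. For $\theta=\infty$ and $q=2$ it identifies $\gamma=1-\mu$. This is Eq. (2) to all orders. For $d=1$ the exponent is a series in the single variable $b\rho(E)$.

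Theorem 2 is the dynamical scaling hypothesis itself. Equation (6) is the integrated form of Wegner's power law in space.

The proof has three parts. We first bound the $n$-site term by a product of inverse volumes, so that sums over positions diverge at most logarithmically. We then show that the term factorizes across any gap in its length scales. Finally, factorization gives a renewal equation whose solution is a power law. The organization by scales follows the ideas of Hepp's sectors and Wilson's short-distance expansion [12].

We begin by writing the $n$-site term as a cumulant. For a partition $\pi$ of a finite set $S$, let $H^\pi$ be the restriction $H_S$ with all entries between different blocks erased. Define

$$\mathcal U_S(F)=\sum_\pi\chi_\pi\langle F(H^\pi)\rangle,\qquad\chi_\pi=(-1)^{|\pi|-1}(|\pi|-1)!\,.$$

The observable (4) is additive over decoupled blocks. Hence $\mathcal U_S(F)=\sum_{S'\subset S}(-1)^{|S\setminus S'|}\langle F(H_{S'})\rangle$, and

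$$P_q=\frac1{c_q\eta N}\sum_Sp^{|S|}\,\mathcal U_S(F).\tag{7}$$

We regard $\mathcal U_S$ as a signed measure on matrices. We use three standard consequences of Möbius inversion on partitions [13].

(i) Suppose $Z(\pi)$ depends only on the restrictions of $\pi$ to the two parts of a fixed nontrivial splitting. Then $\sum_\pi\chi_\pi Z(\pi)=0$.

(ii) Suppose $H=H'+Y$ with independent summands, and let $\mathcal U'$ be the cumulants of $H'$. Then

$$\mathcal U_S(F)=\sum_\sigma\Big(\bigotimes_{A\in\sigma}\mathcal U'_A\Big)(\mathcal C_\sigma F),\qquad\mathcal C_\sigma F(H')=\sum_{\pi\ge\sigma}\chi_\pi\langle F(H'+Y^\pi)\rangle_Y .\tag{8}$$

The blocks $A$ of $\sigma$ will be called *pieces*.

(iii) For diagonal $H'$, the functional $\mathcal C_\sigma$ is a sum of tensor products of cumulants of $H'+Y$ over the blocks of $\nu$. The sum runs over partitions $\nu$ with $\nu\vee\sigma=\{S\}$. This is the Leonov–Shiryaev formula.

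The *scales* of a finite set $S\subset\mathbb R^d$ are the numbers $|e|^d$, where $e$ runs over the edges of a minimal spanning tree. Let $T(S)$ be the product of their inverses. Summing over trees gives, for lattice sets,

$$\sum_{0\in S,\ |S|=n,\ \text{scales}\le t}T(S)=O(\ln^{n-1}t).\tag{9}$$

The estimates need a slightly more general setting. Let $X$ be a Gaussian Hermitian matrix on $n$ indices, with independent entries whose variances are within constant factors of $r_{ij}^{-2}$. The symmetric array $r$ satisfies

$$1\le r_{ij}\le\mathcal N,\qquad r_{ik}\le\max(r_{ij},r_{jk})\quad\text{for all }i,j,k .$$

Let $T$ be the product of $1/r_{ij}$ over a minimal spanning tree. For a diagonal matrix $y$ put

$$U(F;y)=\sum_\pi\chi_\pi\langle F(y+X^\pi)\rangle .$$

A lattice set fits this scheme. Give half of the diagonal variance to $X$ and half to an independent Gaussian $y$. Let $r_{ii}=1$, and let $r_{ij}$ be the largest scale on the tree path from $i$ to $j$. When convenient we split from $y$ an independent *common shift* $\zeta\mathbf 1$ of small fixed variance. The rest of $y$ remains a nondegenerate Gaussian.

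Test functions may be rough in the eigenvalues but must be smooth in the eigenvectors. Let $\|F\|_J$ be the supremum over $H$ of the $C^J$ norm of $W\mapsto F(WHW^*)$ on $U(n)$.

The symbol $\lesssim$ allows a factor $C_\epsilon\mathcal N^\epsilon$ for every $\epsilon>0$. Constants, and the required $J$, may depend on $n$ and $\epsilon$. "Negligible" means smaller than every power of $\mathcal N$. We use the following form of the Gagliardo–Nirenberg inequality [14].

(I) Let $h$ be a function on a fixed interval or compact Lie group. Suppose $\|h\|_{C^J}\le C_J\mathcal N^Ca$ for all $J$, with $C$ independent of $J$, and $\int|h|\lesssim a$. Then every derivative of $h$ is $\lesssim a$.

Only finitely many $J$ are needed for a given derivative and a given $\epsilon$. On an interval, the integral may omit a neighbourhood of length $\mathcal N^{-\delta}$ of a fixed point, since Taylor's formula of high order crosses that neighbourhood.

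**Lemma 1 (power counting).** *If $\|F_y\|_J\le1$ for all $y$, then for every $y_1$*

$$\int_{|y_i-y_1|\le\mathcal N}|U(F_y;y)|\,dy_2\cdots dy_n\lesssim T .$$

*Proof.* We use induction on $n$; the case $n=1$ is trivial. Let $r_*=\max r_{ij}$. The set $\{1\}\cup\{j:r_{1j}<r_*\}$ is a proper subset, and $r_{ij}=r_*$ between it and its complement.

Write $X=X'+Y$. Here $Y$ contains all entries between the two parts, and has variance $c\,r_*^{-2}$, with $c$ small, inside each part. In Eq. (8) every piece then lies in one part, so it has fewer than $n$ elements.

For $H'=\bigoplus_AH_A$, let $\omega_{AB}$ be the distance between the spectra of $H_A$ and $H_B$. We claim that, for $\|F\|_J\le1$,

$$|\mathcal C_\sigma F(H')|\lesssim\sum_{\text{trees on }\sigma}\ \prod_{AB}\min\Big(1,\frac1{r_*\omega_{AB}}\Big)+\mathcal N^{-2n}.\tag{10}$$

Diagonalize each piece and multiply all matrices by $r_*$, so that $H'=\Lambda=\mathrm{diag}(\lambda_i)$. The blocks $Y_{AB}$ remain independent centred Gaussians, with covariance bounded above and below. Put $K=\ln\mathcal N$, which we may assume large.

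Link two eigenvalues if they differ by at most $K^6$, and call the connected classes *groups*. A pair of distinct pieces is *resonant* if some group meets both, and *weak* otherwise.

Fix $\pi\ge\sigma$ and write $Y^\pi=Y_0+Y_1$, with $Y_0$ diagonal and $Y_1$ off-diagonal with respect to the groups. Restrict to Hilbert–Schmidt norms $\|Y_0\|\le3K$ and $\|Y_1\|\le K$. Obtain $Y_\vartheta$ from $Y_1$ by multiplying the entries of each weak pair by a parameter $\vartheta_{AB}$. Allow complex $Y_0$ and complex $|\vartheta_{AB}|\le\omega_{AB}^{1/2}K^{-2}$. Then

$$|(Y_\vartheta)_{ij}|\le|\lambda_i-\lambda_j|^{1/2}/K .$$

We remove $Y_\vartheta$ by a Schrieffer–Wolff transformation [15]. For group-off-diagonal $\Xi$, the equation $(\Lambda+Y_0+Y_\vartheta)(1+\Xi)=(1+\Xi)(\Lambda+D_1)$ with group-diagonal $D_1$ reads

$$D_1=Y_0+(Y_\vartheta\Xi)_{\rm diag},\qquad[\Lambda,\Xi]=-Y_\vartheta-Y_0\Xi-(Y_\vartheta\Xi)_{\rm off}+\Xi D_1 .$$

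In the norm $\max|\Xi_{ij}||\lambda_i-\lambda_j|^{1/2}$, the second equation defines a contraction of the ball of radius $2/K$. To check this, use that groups have diameter at most $nK^6$, and that

$$\frac{|\lambda_i-\lambda_k|}{|\lambda_i-\lambda_j||\lambda_k-\lambda_j|}\le2K^{-6}$$

when neither $i$ nor $k$ lies in the group of $j$. Thus $\Xi=O(K^{-4})$ and $D_1=Y_0+O(K^{-2})$.

For real parameters, columns of $1+\Xi$ from different groups are orthogonal. So $Q=(1+\Xi)^*(1+\Xi)$ is group-diagonal and equals $1+O(K^{-8})$. With the unitary matrix $W=(1+\Xi)Q^{-1/2}$ we obtain

$$\Lambda+Y_0+Y_\vartheta=W(\Lambda+D)W^*,\qquad D=Y_0+O(K^{-2}).$$

These maps extend holomorphically with the same bounds, and they preserve the blocks of $\pi$. By Cauchy's estimate, $Y_0\mapsto D$ is invertible over $\|D\|\le2K$. Changing variables gives, up to a negligible error for $\vartheta_{AB}\in[0,1]$,

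$$\langle F(\Lambda+Y_0+Y_\vartheta)\rangle=\int_{\|D\|,\|Y_1\|\le K}F\big(W(\Lambda+D)W^*\big)\,j(D,Y_1,\vartheta)\,dD\,dY_1 .$$

Here $j$ is the Gaussian density times the Jacobian. Throughout the complex polydisc it is bounded by a constant times the Gaussian density at $(D,Y_1)$, because the shift is $O(K^{-2})$.

The parameters $\vartheta$ now enter only through $W$ and $j$. Each derivative in $\vartheta_{AB}$ therefore costs $K^2\omega_{AB}^{-1/2}$. The integral is even in each $\vartheta_{AB}$, since $Y_{AB}$ and $-Y_{AB}$ have the same law.

For a set $g$ of weak pairs, let $Z_g(\pi)$ be the mixed difference between $\vartheta=1$ and $\vartheta=0$ in these pairs, the other parameters being zero. By evenness,

$$|Z_g(\pi)|\le C\prod_{AB\in g}K^4/\omega_{AB}.$$

The value at $\vartheta=1$ is $\sum_gZ_g(\pi)$. By (i), $\sum_\pi\chi_\pi Z_g(\pi)$ is negligible unless $g$ and the resonant pairs together connect all pieces. Resonant pairs have $\omega_{AB}\le nK^6$. This proves Eq. (10).

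Conjugating each $H_A$ by a unitary amounts to conjugating the argument of $F$ and the density of $Y^\pi$. So $\mathcal C_\sigma F$ has bounded derivatives along these conjugations. By (I), those derivatives also obey Eq. (10).

Finally, separate from $y$ one scalar shift for each piece, keeping $y_1$ fixed. Absorb the sign of $U$ into $F_y$ and integrate over the shifts. Each tree edge in Eq. (10) contributes $O(r_*^{-1}\ln\mathcal N)$. Apply the induction hypothesis to the pieces one after another; the remaining coordinates of $y$ are allowed as parameters of the test function. The result is $\lesssim r_*^{-(|\sigma|-1)}\prod_AT(A)\le T$. ∎

We record three consequences. First, averaging over a nondegenerate Gaussian $y$ gives

$$|\mathcal U(F)|\lesssim T\,\|F\|_J .\tag{11}$$

Polynomial growth in $H$ is harmless here, because Gaussian tails are negligible.

Second, call a product of $m$ entries of $\eta G$ and $\eta G^*$ a *monomial* of degree $m$. For $m\ge2$, its absolute value and its derivatives under conjugation have integral $O(\eta)$ over a common shift of $H$. Integrating over that shift first, we get

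$$\int_{|y_i-E|\le\mathcal N}|U(F;y)|\,dy\lesssim\eta T,\qquad|\mathcal U(F)|\lesssim\eta T .\tag{12}$$

For $m=1$ the first bound has an extra factor $\ln(2+\mathcal N/\eta)$. The same integration supplies a factor $\eta$ in all negligible errors below, so our estimates are uniform as $\eta\to0$.

Third, these quantities are *stable*. If the variances of $X$ change by a relative amount $\delta$, then $\mathcal U(F)$ changes by at most $\delta$ times the bound (11) or (12). To see this, extend the change linearly to relative size $1/2$. Derivatives along this path fall on the Gaussian density of $X$, so (I) applies.

Define

$$\varrho_S(E)=\mathcal U_S\Big(\sum_n\delta(E-E_n)\Big),\qquad I_S(E)=\mathcal U_S\Big(\sum_n\delta(E-E_n)\,w(\psi_n)\Big).$$

The common shift replaces the delta function by a Gaussian. By Eq. (11), both are Schwartz functions of $E$ with seminorms $\lesssim T(S)$. Also $I_S=\lim_{\eta\to0}\mathcal U_S(F)/c_q\eta$, by dominated convergence.

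**Lemma 2 (large scales).** *Let $|S|=n\ge2$, let $r_*$ be the largest scale of $S$, and take $\mathcal N=2r_*$. If $1\le1/\eta\le r_*$, then*

$$|\mathcal U_S(F)|\lesssim\eta T(S)\,(\eta r_*)^{-1/n}.$$

*Moreover $|\varrho_S(E)|\lesssim T(S)\,r_*^{-1/n}$.*

*Proof.* There are $1/\eta\le\ell\le\ell'\le r_*$ with no scale in $(\ell,\ell')$ and $\Theta=\ell'/\ell\ge(\eta r_*)^{1/n}$. We may assume $\Theta>1$. Cutting the tree edges of scale at least $\ell'$ leaves $k\ge2$ clusters. Multiply all entries between clusters by $\vartheta\in[0,\Theta]$, and call the resulting cumulant $h(\vartheta)$.

For $\vartheta\ge\Theta/\mathcal N$, Eq. (12) gives $|h|\lesssim\eta T\Theta^{k-1}$. Derivatives in $\vartheta/\Theta$ are bounded by constants, since $F$ is smooth on the scale $\eta\ge1/\ell$. By (I), they too are $\lesssim\eta T\Theta^{k-1}$.

Now give each pair of clusters its own multiplier. The cumulant is even in each multiplier. By (i) it vanishes unless the nonzero multipliers connect all clusters. Hence $h$ vanishes to order $2(k-1)$ at zero, and $|h(1)|\lesssim\eta T\Theta^{-(k-1)}$.

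For $\varrho_S$, the common shift makes the test function smooth on the scale $1$, and the same argument applies. ∎

By Eq. (9), the limit $N\to\infty$ in Eq. (7) therefore exists in each order. Likewise $\rho=\sum_Sp^{|S|}\varrho_S(E)$, summed over lattice sets modulo translation. In each order, sets with a scale above $\ell$ contribute $O(\ell^{-c})$ to this sum.

The next lemma shows that widely separated sites feel the distribution of their diagonal entries only at the energy $E$.

**Lemma 3 (locality in energy).** *Assume $r_{ii}=\ell'$ for all $i$, $\eta\le1/\ell'$ and $1\le\Omega\le\mathcal N$. Let $F$ be a monomial of degree at least two. Let $h_1,\dots,h_n$ range over a bounded set of Schwartz functions, with $h_1(0)=0$. Then*

$$\Big|\int\prod_ih_i\Big(\frac{y_i-E}\Omega\Big)\,U(F;y)\,dy\Big|\lesssim\frac{\eta T}{\Omega\ell'} .$$

*Proof.* Put $E=0$, $K=\ln\mathcal N$ and $u_0=\ell'/4K$, with $K\ge1$. Discard the negligible event $|X_{11}|>K/\ell'$. Let $f(u)$ be the integral over $y_2,\dots,y_n$, with their weights, at $y_1=1/u$.

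In each term of the cumulant, let $a$ be the column coupling site $1$ to the others. Let $H'$ be the remaining matrix and $G'$ the corresponding block of the resolvent. For $z=\pm i\eta$, Schur's formula gives

$$G'=(H'-z-\xi aa^*)^{-1},\qquad\xi=\frac u{1+u(X_{11}-z)},$$

$$G_{j1}=-\xi(G'a)_j,\qquad G_{1j}=-\xi(a^*G')_j,\qquad G_{11}=\xi+\xi^2a^*G'a .$$

We first bound the derivatives of $f$ crudely on $|u|\le u_0$. Let $\xi_0$ be $\xi$ at $z=0$, and absorb $-\xi_0aa^*$ into $H'$. This shifts a Gaussian density. Measured in standard deviations, the shift is bounded by a polynomial in standard Gaussians, because $r_{jk}/(r_{1j}r_{1k})\le1/\ell'$.

The remainder is $\xi-\xi_0=z\xi\xi_0$, and $\|G'\|\le1/\eta$. Therefore $(u_0\partial_u)^J$ of the integrand is bounded by a Gaussian polynomial times $(\eta\|G'\|+\eta u_0)^2$. Use $\eta\|G'\|^2\le\sum_{j>1}|\mathrm{Im}\,G_{jj}|$ and $\int|\mathrm{Im}\,G_{jj}|\,dy_j=\pi$. We obtain $|(u_0\partial_u)^Jf|\le C_J\eta\mathcal N^C$.

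Equation (12) gives $\int|f|\,du\lesssim u_0^2\eta T$ over $\mathcal N^{-2}\le|u|\le u_0$. By (I),

$$|f''|\lesssim\eta T/\ell'\qquad\text{on }|u|\le u_0 .$$

At $u=0$ site $1$ decouples, so $f(0)=0$ by (i). There are three kinds of terms linear in $u$. Those from $G_{j1}$ and $G_{1j}$ are odd in $a$ and average to zero. The one from $G_{11}$ does not involve $a$ and vanishes by (i).

The remaining terms come from $-u\,aa^*$, whose mean is diagonal. They give

$$-\sum_{j>1}\langle|X_{1j}|^2\rangle\,\partial_{y_j}U_{S\setminus\{1\}}(F_0;y).$$

Here $F_0=F$ if the index $1$ does not occur in $F$, and $F_0=0$ otherwise. Integrate by parts and use Eq. (12), together with $T(S\setminus\{1\})/r_{1j}\le T$. This yields $|f'(0)|\lesssim\eta T/(\Omega\ell')$.

For $|y_1|\ge1/u_0$ we have shown

$$|f(1/y_1)|\lesssim\eta T\Big(\frac1{\Omega\ell'|y_1|}+\frac1{\ell'y_1^2}\Big).$$

Integrate this against $|h_1(y_1/\Omega)|\le C\min(|y_1|/\Omega,\ \Omega^2/y_1^2)$. For $|y_1|<1/u_0$ use $|h_1|\le C/(u_0\Omega)$ and Eq. (12). ∎

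Take all $h_i(y)=e^{-y^2}$ and compare $\Omega$ with $2\Omega$, one factor at a time. Lemma 3, with $\mathcal N$ enlarged when necessary, shows that the integral converges as $\Omega\to\infty$. Call the limit $U^\flat(F)$. For general Schwartz functions,

$$\int\prod_ih_i(y_i-E)\,U(F;y)\,dy=U^\flat(F)\prod_ih_i(0)+\text{error},\qquad|\text{error}|\lesssim\eta T/\ell'.\tag{13}$$

The limit does not depend on the diagonal variances of $X$, which only convolve each $h_i$ with a Gaussian of relative width $O(1/\Omega)$. Convergence of $U^\flat/\eta$ is uniform in $\eta$, so it also has a limit as $\eta\to0$.

For points $\mathbf x=(x_1,\dots,x_k)$ in $\mathbb R^d$, use the variances $v_\infty(x_\alpha-x_\beta)$ and define

$$V_\beta(\mathbf x)=\frac{U^\flat\big((\eta\mathcal A_{\beta\beta})^q\big)}{c_q\eta},\qquad V_\varphi(\mathbf x)=\frac{U^\flat(F)}{c_q\eta}.$$

These continuum coefficients equal $1$ for $k=1$, and are $\lesssim T(\mathbf x)$. They are exactly homogeneous: they are multiplied by $\lambda^{1-k}$ under

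$$\mathbf x\to\lambda^{1/d}\mathbf x,\qquad R\to\lambda^{1/d}R,\qquad\eta\to\eta/\lambda .\tag{14}$$

We can now state the factorization property.

**Lemma 4 (factorization across a gap).** *Let $S=S_1\cup\dots\cup S_k$ have all scales at most $\mathcal N$. Suppose each cluster $S_\alpha$ has scales at most $\ell$, and different clusters are at distance at least $\ell'^{1/d}$. Here $\ell\ge1$, $\ell'=M\ell\le\mathcal N$, $M\ge\mathcal N^\delta$ and $\eta\le1/\ell'$. Let $x_\alpha$ be any point within $O(\ell^{1/d})$ of $S_\alpha$. Then, with an error $\lesssim M^{-1/2d}\,T(S)$,*

$$\frac{\mathcal U_S(F)}{c_q\eta}=\begin{cases}\sum_\beta V_\beta(\mathbf x)\,I_{S_\beta}\prod_{\alpha\ne\beta}\varrho_{S_\alpha},&R^d\le\ell,\\[4pt] V_\varphi(\mathbf x)\prod_\alpha\varrho_{S_\alpha},&R^d\ge\ell'.\end{cases}\tag{15}$$

*Proof.* Replace the variances between clusters by $v_\infty(x_\alpha-x_\beta)$, and add $\ell'^{-2}$ to all variances within clusters. The relative change is $O(M^{-1/d})$, which is allowed by stability.

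Now $H=\bigoplus_\alpha H_{S_\alpha}+Y$, and the law of $Y$ is invariant under unitary rotations of each cluster. Apply Eq. (8); its pieces lie inside clusters.

Perturb each eigenvalue of each piece by an independent Gaussian of variance $\tau$, keeping the eigenvectors fixed. Call the resulting right-hand side $h(\tau)$. We want $h(0)$, and we first estimate $h(\tau)$ for $\ell'^{-2}\le\tau\le\ell^{-2}$.

Fix $\sigma$ with $m\ge k$ pieces and pass to their eigenbases. The law of $Y$ is unchanged. The function $F$ becomes a sum of monomials whose coefficients are polynomials in the eigenvectors.

Apply (iii), with the individual levels as indices. For each $\nu$, a monomial either vanishes or factors over the blocks of $\nu$. A block that carries no factor contributes zero unless it is a singleton. Let $B_1,\dots,B_j$ be the blocks that carry factors, and let $B$ be their union.

Since $\nu\vee\sigma=\{S\}$, the set $B$ meets every piece, and the blocks $B_i$ are connected through common pieces. Write $|B|=m+e$. It follows that $e\ge j-1$ and

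$$\ell'^{-(j-1)}\prod_iT(B_i)\le T(B)\le C\,T(\mathbf x)\,\ell'^{-(m+e-k)} .$$

Here $T$ is computed from the variances of $Y$.

Split a common shift from each piece. Together with the perturbation of variance $\tau$, these shifts give the levels in $B$ a joint density at most $C\tau^{-e/2}$. Up to a negligible error, the levels lie in the box of Eq. (12). Apply that bound to each $B_i$.

For $j=1$ the degree is $q\ge2$. For $j\ge2$, any logarithms are absorbed by $\eta^{j-1}\ln^j(2+\mathcal N/\eta)\lesssim\ell'^{-(j-1)}$. In both cases the average over shifts is $\lesssim\eta\,\tau^{-e/2}\,T(B)$.

The dependence on the eigenvectors is polynomial, so Eq. (11) applies to each piece. Also

$$\prod_AT(A)\le C\ell^{m-k}\prod_\alpha T(S_\alpha),\qquad T(S)\asymp T(\mathbf x)\prod_\alpha T(S_\alpha).$$

The term under consideration is therefore

$$\lesssim\eta\,T(S)\,M^{-(m-k)}\,(\ell'\sqrt\tau)^{-e}.\tag{16}$$

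In particular $|h(\tau)|\lesssim\eta T(S)$ on the stated range.

We also have $|h^{(J)}|\le C_J\eta\,\ell^{2J}$ on all of $[0,\ell^{-2}]$. Indeed, each term of $\bigotimes_A\mathcal U_A$ is the law of a block-diagonal Gaussian matrix, and one common shift of all blocks supplies the factor $\eta$. Given the eigenvectors, the eigenvalue density is a product of squared Vandermonde determinants and a Gaussian with covariance at least $c\ell^{-2}$. By equivalence of norms on polynomials of fixed degree, its derivatives of order $2J$ have relative $L^1$ norm $O(\ell^{2J})$. The perturbation acts on this density as the heat semigroup, which gives the claim.

Now (I) applies, with the omitted interval $[0,\ell'^{-2}]$. It gives $|h'|\lesssim\ell^2\eta T(S)$. We may thus replace $h(0)$ by $h(\tau)$ at $\tau=1/\ell\ell'$, with an error $\lesssim\eta T(S)/M$. At this value $\ell'\sqrt\tau=\sqrt M$. By Eq. (16), only the terms with $m=k$ and $e=0$ survive.

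In those terms $j=1$, and $B$ consists of one level from each cluster. Let $\psi_\alpha$ be the eigenvector of the level chosen in $S_\alpha$. The product $\prod_i\eta\mathcal A_{\beta_i\beta_{i+1}}$ has coefficient

$$\sum_{z_i\in S_{\beta_i}}\varphi(z_1,\dots,z_q)\prod_i|\psi_{\beta_i}(z_i)|^2 .$$

If $R^d\le\ell$, this vanishes unless all $\beta_i$ equal one value $\beta$, and it is then $w(\psi_\beta)$. If $R^d\ge\ell'$, it equals $\varphi(x_{\beta_1},\dots,x_{\beta_q})+O(M^{-1/d})$, with the same error bound for its derivatives under conjugation.

Summing over the chosen levels therefore integrates their $k$-site cumulant against the functions $\varrho_{S_\alpha}$ or $I_{S_\beta}$. These are convolved with a Gaussian of variance $\tau\le1/M$, which changes them by $\lesssim T(S_\alpha)/M$. Equation (13) now gives Eq. (15). ∎

It remains to sum over positions. Introduce the cut-off moment

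$$I(t)=\sum_{S:\ \text{scales}\le t}p^{|S|}I_S(E),$$

summed over lattice sets modulo translation. Work through order $p^n$, and fix a large number $M$.

Given a *reference scale* $t_*$, let $\ell'$ be the smallest number reachable from $t_*$ by passing through scales of $S$ in steps of ratio at most $M$. Put $\ell=\ell'/M$. Then $\ell\ge t_*M^{-n}$, and $S$ has no scale in $[\ell,\ell')$. This splits $S$ into clusters as in Lemma 4.

The value of $\ell$ depends only on the scales between the clusters. So, once the positions $\mathbf x$ are given, the shapes of the clusters can be summed independently. Each factor $\varrho_{S_\alpha}$ sums to $\rho+O(\ell^{-c})$, and $I_{S_\beta}$ sums to $I(\ell)$. Averaging $x_\alpha$ over a unit cube turns the sum over positions into an integral.

Two boundary effects arise. Replacing clusters by points changes the large scales by a relative amount $O(M^{-1/d})$, and this can alter the decomposition or cross a cut-off. It can do so only if some edge of the tree lies in a shell of that relative width. A cluster may also lie within $O(\ell^{1/d})$ of the boundary of the box. In our applications $\ell\ge M$. The count giving Eq. (9) then bounds both effects by $M^{-1/d}$ times a power of $\ln\mathcal N$. For $\theta=\infty$, Lemma 2 allows us first to discard scales above $Mt$.

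*Proof of Theorem 1.* Let $t_0$ be large. Put $M=t_0^{1/4n^2}$ and $\mathcal N=t_0^5$. For later use we allow any $R^d\le t_0^{1/2}$. In this proof $\simeq$ means equality through order $p^n$ up to $O(t_0^{-c})$.

Apply the summation just described to $P_q$, with reference scale $t$. Apply it also to $I(t')-I(t)$, with the largest scale of $S$ as reference scale. The first line of Eq. (15) and the homogeneity (14) give, for $t_0\le t\le t'\le t_0^4$,

$$P_q\simeq\int\kappa_\theta(d\lambda)\,I(\lambda t),\tag{17}$$

$$I(t')-I(t)\simeq\int_t^{t'}\frac{d\tau}\tau\int\kappa(d\lambda)\,I(\lambda\tau).\tag{18}$$

The kernels are series in $\rho$. The coefficient of $\rho^{k-1}$ in $\kappa_\theta$ is the image of $\sum_\beta V_\beta\,d\mathbf x/k!$, per unit volume, under $\mathbf x\mapsto\ell/t$. The integration runs over the allowed positions of $k$ clusters. For $\kappa$ the construction is the same at $\eta=0$, per unit logarithm of the largest scale.

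These coefficients are signed measures on $[M^{-n},1]$ with total variation $\lesssim1$. They do not depend on $t$, on $R$, or on the short-distance form of $v$. Only $k\ge2$ occurs in Eq. (18), so $\kappa=O(\rho)$.

Let $\gamma_0$ be the unique series in $\rho$ without constant term that satisfies

$$\gamma_0=-\int\kappa(d\lambda)\,\lambda^{-\gamma_0}.\tag{19}$$

We solve Eq. (18) by induction on the order in $p$. Suppose $I(t)\simeq Z_0t^{-\gamma_0}$ holds through order $p^m$ for $t\ge t_0M^{nm}$; this is trivial for $m=0$. Because $\kappa=O(p)$, Eqs. (18) and (19) show that the increments of the two sides agree through order $p^{m+1}$ for $t\ge t_0M^{n(m+1)}$. Adjusting the coefficient of $p^{m+1}$ in $Z_0$ completes the step. Therefore

$$I(t)\simeq Z_0\,t^{-\gamma_0},\qquad t_0^2\le t\le t_0^4 .\tag{20}$$

All coefficients of $Z_0$ and $\gamma_0$ are $\lesssim1$.

Now take $R=0$. The first coefficient of $Z_0$ is the density of a diagonal entry at $E$, which is positive. So we may take the formal logarithm of $I/p$. Compare Eq. (20) for $t_0$ and for any $t_0'\in[t_0,2t_0]$, at the two common values $t=t_0^{5/2}$ and $t=t_0^3$. This shows that $Z_0$ and $\gamma_0$ change by $O(t_0^{-c})$.

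Summing over dyadic $t_0$, they converge at a power rate. Since $n$ is arbitrary, we obtain series $Z$ and $\gamma$ with $I(t)\simeq Zt^{-\gamma}$ to all orders.

The relation between $p$ and $\rho$ is invertible, so the coefficients of $\gamma_0$ as a series in $\rho$ converge too. By Eq. (19), they depend only on $q$ and $v_\infty$. At $\eta=0$, multiplying $v_\infty$ by $\lambda^2$ multiplies the $k$-point $V_\beta$ by $\lambda^{k-1}$. This gives the stated homogeneity of $\gamma_m$.

Finally, insert Eq. (20) into Eq. (17). For $t_0^{5/2}\le t\le t_0^4$ and $R^d\le t_0^{1/2}$,

$$P_q\simeq I(t)\int\kappa_\theta(d\lambda)\,\lambda^{-\gamma}.\tag{21}$$

Comparing neighbouring $t_0$ at a common $t$, with $R=0$, shows that the last integral converges at a power rate. Its limit is $\Phi_\theta$. ∎

*Proof of Theorem 2.* Let $s=R^d/t$ be bounded above and let $t\le R^{8d}$. Take $\mathcal N=R^{10d}$, let $M$ be a small positive power of $R$, and use the reference scale $\min(R^d,t)$. The second line of Eq. (15) gives

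$$P_q=\sum_k\rho^kJ_k+O(R^{-c}).$$

Here $J_k$ is the integral of $V_\varphi/k!$, per unit volume, over the allowed positions. By Eq. (14), $J_k$ is unchanged when $t$ and $R^d$ are multiplied by the same bounded factor at fixed $M$.

Summing the errors over dyadic scales yields

$$P_q=\Psi_\theta(s)+O(R^{-c}),$$

uniformly in this range. The coefficients of $\Psi_\theta$ in $\rho$ are limits of the $J_k$, so they have the stated universality. The same argument, for $s\le1$, gives $I(t)=\Psi_*(s)+O(R^{-c})$ with some series $\Psi_*$.

Put $R^d=t_0^{1/2}$ in Eq. (20). Then $s^{-\gamma}\Psi_*(s)$ is constant up to $O(R^{-c})$ on $R^{-7d}\le s\le R^{-3d}$. These ranges overlap as $R$ grows, so $\Psi_*(s)=Z_*s^\gamma+O(s^c)$.

Equation (21), used with $t\asymp R^{6d}$, gives $\Psi_\theta(s)=\Phi_\theta\Psi_*(s)+O(s^c)$. This is Eq. (6). ∎

As a check we compute the first coefficient. For two sites with coupling $h$ and bare energy difference $\omega$,

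$$\int d\omega\,\Big(1-\sum_x|\psi(x)|^{2q}\Big)=2\sqrt\pi\,|h|\,\frac{\Gamma(q-\frac12)}{\Gamma(q-1)} .$$

Since $\langle|h|\rangle=\frac12\sqrt{\pi v}$, Eqs. (18) and (19) give

$$d_q=\pi\rho\,\frac{\Gamma(q-\frac12)}{\Gamma(q)}\int_{|x|=1}\sqrt{v_\infty(x)}\,dx+O(\rho^2).\tag{22}$$

For the ensemble of Ref. [9] at $E=0$ and $p=1$, the leading density is $\rho=\pi^{-1/2}$. Equation (22) then reproduces the known value $d_2=\pi b/\sqrt2$ [7]. We have not recomputed the second coefficient found in Ref. [9].

In conclusion, the cancellations observed at second order in Ref. [9] persist at every order of the virial expansion, for every integer moment $q\ge2$ and in every dimension. They have a common origin. Seen from far away, a cluster of sites acts as a single level with a normalized eigenvector. Its internal structure survives only through the density of states and one multiplicative weight. The density of states fixes the coupling at all larger scales, and the weight obeys the renewal equation (18). Volume and time enter only as two ways of ending that equation, which is why their exponents coincide.

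These results are limited to the complex Gaussian ensembles (3), and they hold order by order. Our constants grow with the order. We have not shown that the series for $\gamma$ converges, or that its summation can be exchanged with $t\to\infty$. For $d=2$, power laws are predicted to fail in the opposite regime of strong hopping [16]. A bound uniform in the order at weak hopping remains the main open step.
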